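# Edge Hold-Out: Minimax Test-Time Adaptation under Joint Attribute and Structure Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time adaptation (TTA) on graphs must cope with two shifts at once, since node attributes and connectivity may both differ from the source. On independent samples, an unrestricted attribute shift cannot be corrected without labels. We show that a graph changes this, and we determine the cost. The target is a sparse contextual block model with $N$ nodes and $C$ classes. Its class proportions, connectivity and attribute distributions are all unknown, and the attribute distributions need no parametric form or smoothness. Given a weakly informative source model, the minimax regret for adapting a class of graph neural networks of VC dimension $V$ is of order
$$\min\Big\{1,\ \sqrt{\frac{V+\varepsilon^{-2}}{N\varepsilon^{2r}}}\Big\}.$$
Here $\varepsilon$ measures how differently the classes connect, and $r\le C-1$ is the polynomial degree needed to tell their connectivity patterns apart. For fixed $\varepsilon$, this is the rate of learning from $N$ target labels. It is attained by a loss that deletes a few edges at each node and uses the detached neighbors in place of its label. The lower bound follows from a second result: up to a constant factor, small stars contain all the information that the graph carries about the shift.

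## 1 Introduction

A graph neural network (GNN) is often trained on one graph and deployed on another. The attributes of each class may change between the two, which is an *attribute shift*. Degrees, homophily and class proportions may also change, which is a *structure shift*. TTA tries to repair the model from the unlabeled target graph alone.

Bao et al. (2025) showed that the two shifts damage a GNN in different ways. Their method, Matcha, adapts the hop-aggregation parameters for one shift and calls a generic TTA routine for the other. Their theory treats the shifts separately in a two-class Gaussian model, and their convergence theorem bounds the gradient of a surrogate loss. This leaves the underlying question open. When both shifts occur, can a method without labels recover the accuracy that labels would give, and how large must the graph be?

In this paper, we answer this question for sparse block models. The main idea is that the structure supplies the supervision needed to correct the attributes. A few held-out neighbors of a node give an unbiased substitute for its label, and the neighborhood that remains is distributed like an intact one. This requires neither homophily nor recoverable communities. We summarize our contributions as follows.

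- **An information-theoretic analysis** determines, up to a constant factor, how many nodes are needed to distinguish two target models (Theorem 3.4). It yields lower bounds for every TTA method (Theorem 3.5).
- **A label-free loss** adapts all parameters of any fixed-depth GNN and competes with the best parameters chosen using the true target labels (Theorem 4.2).
- **Matching rates** hold for every number of classes, including rank-deficient connectivity, with no logarithmic gap (Corollary 4.3). When the connectivity matrix is invertible, the source model only has to identify the class names (Proposition 4.4).

## 2 Related works

**Test-time adaptation** on graphs includes GTrans (Jin et al., 2023), SOGA (Mao et al., 2024), Matcha, and TSA (Hsu et al., 2026). Hsu et al. bound the error gap of the unadapted model. With access to the source graph, Liu et al. (2024) and Noh and Ha (2026) address structure shift by matching pairwise distributions. For independent data, adaptation is impossible without restrictions on the shift (Ben-David et al., 2010), and Jhawar and Wang (2026) and Zhou et al. (2026) study limits specific to TTA. We know of no earlier minimax rate for graph TTA under both shifts.

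**Learning from conditionally independent views** goes back to Blum and Mitchell (1998), with general identifiability results by Allman et al. (2009). The closest method is that of Steinhardt and Liang (2016), who estimate and minimize risk without labels. They need three full-rank views and a loss that decomposes over them. We allow arbitrary classifiers and rank-deficient connectivity. The closest rates are those of Abraham et al. (2023, 2025) for two-state hidden Markov models near independence. Their dependence on the spectral parameter parallels our case $C=2$, $r=1$.

**Moment and hold-out methods** supply several of our tools. Bickel et al. (2011) fit block models from subgraph counts. Moment matching governs the rates for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Our loss combines unbiased label correction (Natarajan et al., 2013) with a finite-graph form of the Mecke formula (Last and Penrose, 2017). Hiding the training target from the predictor is also the idea of Noise2Self (Batson and Royer, 2019). The variance calculation in our lower bound is a discrete relative of the second-order Stein formula (Bellec and Zhang, 2021).

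## 3 Analysis

We set up the problem in Subsection 3.1 and identify two obstructions in Subsection 3.2. Subsection 3.3 quantifies what an unlabeled graph reveals. Proofs are in Appendix A.

### 3.1 Preliminaries

**Target graph.** We use a general form of the contextual stochastic block model (CSBM; Deshpande et al., 2018). A model $\theta$ consists of class proportions $\pi$, a symmetric nonnegative matrix $B\in\mathbb R^{C\times C}$, and distributions $P_1,\dots,P_C$ on an arbitrary attribute space. Labels $y_1,\dots,y_N$ are i.i.d. from $\pi$. Given the labels, attributes $x_i\sim P_{y_i}$ and edges $A_{ij}\sim\mathrm{Bernoulli}(B_{y_iy_j}/N)$ are independent. We observe $G=(X,A)$, whose law is $\mathbb P_\theta$. No part of $\theta$ is known. We write $\nu_c=\pi_cP_c$, and $B_c$ for row $c$ of $B$.

**Classifiers and regret.** A *depth-$L$ classifier* $f$ assigns to node $i$ a value $f_i(G)$ that depends only on the rooted attributed subgraph within distance $L\ge1$ of $i$. Let $\mathcal F$ be a class of these with values in $[C]$, taken countable to avoid measurability issues. It has *dimension* at most $V\ge 1$ if each class $\{\mathbf 1\{f=c\}:f\in\mathcal F\}$ has VC dimension at most $V$. A TTA method returns $\hat f\in\mathcal F$ from $G$, and its regret is
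$$\mathrm{Reg}_\theta(\hat f)=\mathbb E\Big[\mathrm{err}(\hat f)-\min_{f\in\mathcal F}\mathrm{err}(f)\Big],\qquad \mathrm{err}(f)=\frac1N\sum_i\mathbf 1\{f_i(G)\ne y_i\}.$$

**Source model.** The source model enters through a *probe* $\varphi$, a fixed depth-$L$ classifier with values in $[J]$. The source prediction $\bar\varphi\in[C]$ is a known function of $\varphi$. The simplest choice is $\varphi=\bar\varphi$. On the target, define
$$\Phi_{ca}=\mathbb P(\varphi_i=a\mid y_i=c),\qquad Q=\mathrm{diag}(\pi)\Phi,\qquad m_c=(BQ)_c\in\mathbb R^J .$$
We call $m_c$ the *profile* of class $c$. Asymptotically, it lists the expected number of neighbors with each probe value, where the probe is evaluated with the connecting edge removed.

**Assumption 3.1.** For a known constant $\Lambda\ge1$:

1. $\pi_c\ge1/\Lambda$ and $B_{bc}\le\Lambda$ for all $b,c$.
2. The $C$-th singular value of $\Phi$ is at least $1/\Lambda$.
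3. For every permutation $\sigma\neq\mathrm{id}$, $\ \sum_c\mathbb P(\bar\varphi_i=c\mid y_i=c)\ge\sum_c\mathbb P(\bar\varphi_i=\sigma(c)\mid y_i=c)+1/\Lambda$.

Some condition like (3) is unavoidable, since renaming the classes does not change $\mathbb P_\theta$. For two classes and $\varphi=\bar\varphi$, conditions (2) and (3) say only that the balanced accuracy of the source model is bounded above chance.

**Definition 3.2.** Let $1\le r\le C-1$ and $0<\varepsilon\le1$. The matrix $B$ is *$(r,\varepsilon)$-separated* if, for each $c$, some polynomial $p_c$ of degree at most $r$ with coefficients bounded by $\Lambda$ satisfies
$$p_c\big((B_b-B_c)/\varepsilon\big)=\mathbf 1\{b=c\}\quad\text{for all }b.$$
We write $\Theta_r(\varepsilon)$ for the models that have this property and satisfy Assumption 3.1.

Affinely independent rows give $r=1$. For example, the two-class CSBM with degree $d$ and homophily $h$ has $r=1$ and $\varepsilon$ of order $|2h-1|$. At the other extreme, *every* $B$ whose rows are $\varepsilon$ apart in the sup norm is $(C-1,\varepsilon)$-separated when $\Lambda\ge2^C$. To see this, take $p_c$ to be a product of $C-1$ affine functions. Degree $C-1$ is needed when the rows lie on a line, as happens when classes differ along a single ordinal scale.

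Throughout, $N\ge4(\Lambda+C)$. The symbols $\lesssim$, $O(\cdot)$ and $K$ involve constants that depend only on $C,J,L,\Lambda$, unless stated otherwise.

### 3.2 Impacts of joint shifts

Both the separation condition and some restriction on the structure are needed.

**Proposition 3.3 (Two obstructions).**

*(a) If $B_b=B_c$, then $\mathbb P_\theta$ depends on $\nu_b$ and $\nu_c$ only through their sum.*

*(b) Drop the block model, but keep the attributes i.i.d. given the labels. For every $p\in(0,\frac12)$ and $d\ge1$, there are two targets on the same $d$-regular graph, with the same law of $G$, such that:*

- *the same source classifier has accuracy at least $1-p$ on each class of both targets;*
- *the single-layer GCN $\operatorname{sign}(x_i+\frac\gamma d\sum_{j\sim i}x_j)$ has expected error at most $e^{-2(d+1)(1/2-p)^2}$ on the first with $\gamma=d$, and zero error on the second with $\gamma=0$;*
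- *every label-free method has expected error at least $p/2$ on one of them.*

Part (a) contains the impossibility result for independent data, where $B=0$. Part (b) shows that under unrestricted joint shifts, even one hop-aggregation parameter cannot be adapted. Noisy attributes and imperfect homophily can look exactly alike.

### 3.3 What an unlabeled graph reveals

In this subsection, the probe reads only the node's own attributes and $J=C$. For models $\theta,\theta'$, let $\omega=\sum_c(\nu_c+\nu'_c)$, and let $\nu_c(x),\nu'_c(x)$ denote densities with respect to $\omega$. For a multi-index $\alpha$, put
$$\delta_\alpha(x)=\sum_c\nu_c(x)\,m_c^\alpha-\sum_c\nu'_c(x)\,(m'_c)^\alpha,\qquad \Delta(\theta,\theta')^2=\int\max_{|\alpha|<2C}\delta_\alpha^2\,d\omega .$$
The function $\delta_\alpha$ compares the frequencies of stars whose center has attribute $x$ and whose leaves have the probe values listed by $\alpha$.

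**Theorem 3.4 (Stars carry all the information).** *Suppose that $\theta,\theta'$ satisfy Assumption 3.1(1)–(2) and that all entries of $B,B'$ are at least $1/\Lambda$. Then, with $\Delta=\Delta(\theta,\theta')$,*
$$1-\frac{K}{N\Delta^2}\ \le\ \mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\ \le\ K\sqrt N\,\Delta .$$

Thus the number of nodes needed to distinguish two targets is of order $\Delta^{-2}$. No separation is assumed. Deep neighborhoods, cycles and eigenvectors can improve on stars by at most a constant factor.

For a symmetric matrix $\Gamma$ with distinct rows, let $r(\Gamma)$ be the least $r$ such that polynomials of degree at most $r$ can take arbitrary values on those rows.

**Theorem 3.5 (Limits of adaptation).** *Fix $d>0$ and such a matrix $\Gamma$, and let $r=r(\Gamma)$. There are $c_0,\varepsilon_0,N_0,\Lambda_0>0$, depending on $d$ and $\Gamma$, with the following property. For all $\varepsilon\le\varepsilon_0$, $N\ge N_0$, $\Lambda\ge\Lambda_0$ and integers $V\ge1$, there are a finite attribute space, a probe and a depth-one class $\mathcal F$ of dimension at most $V$ such that every TTA method has*
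$$\sup_{\theta\in\Theta_r(\varepsilon)}\mathrm{Reg}_\theta(\hat f)\ge c_0\min\Big\{1,\sqrt{\frac{V}{N\varepsilon^{2r}}}\Big\}.\tag{1}$$
*This holds even if $\pi$ and $B=d\mathbf 1\mathbf 1^\top+\varepsilon\Gamma$ are known. If $r+1$ rows of $\Gamma$ are collinear and $\pi,B$ are unknown, then $V$ can be replaced by $V+\varepsilon^{-2}$ on the right side of (1).*

*The same bounds hold for the excess error of an arbitrary predictor, not necessarily in $\mathcal F$, over the Bayes predictor that knows $\theta$.*

The collinearity condition is automatic when $r=1$. The two models behind the $\varepsilon^{-2}$ term have exactly the same attribute distribution, edge density and joint distribution of attributes across an edge. Pairwise statistics therefore cannot resolve a joint shift in general, however large the graph.

## 4 Proposed framework

Attaining these bounds raises two challenges:

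- A GNN reads a node's neighbors. How can those neighbors also serve as its label?
- The profiles are unknown and may nearly coincide. How can we learn what the neighbors say about the label?

Subsections 4.1 and 4.2 address these in turn. Proofs are in Appendix B.

### 4.1 Edge hold-out loss

Let $\chi$ be a depth-$L$ classifier with values in $\{0,1\}$. For a monomial $z_{a_1}\cdots z_{a_k}$ in $J$ variables, define
$$S(z_{a_1}\cdots z_{a_k},\chi)=\frac1N\sum_i\ \sum_{(j_1,\dots,j_k)}\chi_i(G^-)\prod_{l=1}^k\mathbf 1\{\varphi_{j_l}(G^-)=a_l\}.$$
The inner sum runs over ordered tuples of distinct neighbors of $i$, and $G^-$ is $G$ with the edges $ij_1,\dots,ij_k$ deleted. For $k=0$, this is the average of $\chi_i(G)$. Extend $S(\cdot,\chi)$ linearly to polynomials.

**Lemma 4.1 (Held-out neighbors act as labels).** *If $\chi$ ranges over a class of VC dimension at most $V$ and $|\alpha|\le C$, then*
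$$\mathbb E\sup_\chi\Big|S(z^\alpha,\chi)-\sum_cm_c^\alpha\,\mathbb P\big(y_1=c,\ \chi_1(G)=1\big)\Big|\lesssim\sqrt{V/N}.$$

The probabilities here refer to the intact graph. So if polynomials $w_c$ satisfy $w_c(m_b)=\mathbf 1\{b=c\}$, the target error of $f$ is estimated by the *edge hold-out loss*
$$\mathcal L_w(f)=1-\sum_cS\big(w_c,\mathbf 1\{f=c\}\big).$$
For two classes, $w_c$ is affine, and only one edge is held out at a time.

### 4.2 Learning the weights and adapting the model

We apply the same identity to the probe itself. For a polynomial $p$, define the vectors
$$\widehat T(p)=\big(S(p,\mathbf 1\{\varphi=a\})\big)_{a\in[J]},\qquad T_{Q,m}(p)=\sum_cp(m_c)\,Q_c ,$$
and let $\|p\|$ be the sum of the absolute values of its coefficients.

> **Algorithm 1: Edge hold-out adaptation**
>
> 1. Choose $(\hat Q,\hat m)$ to minimize $\max_{|\alpha|\le C}\|\widehat T(z^\alpha)-T_{\hat Q,\hat m}(z^\alpha)\|$. Here $\hat m_c\in[0,\Lambda]^J$, and $\hat Q$ ranges over the distributions on $[C]\times[J]$ allowed by Assumption 3.1.
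> 2. Let $\hat w_c$ minimize $\|w\|$ among polynomials of degree at most $C-1$ with $w(\hat m_b)=\mathbf 1\{b=c\}$ for all $b$. Put $\hat w_c=0$ if there is none.
> 3. Return $\hat f\in\arg\min_{f\in\mathcal F}\mathcal L_{\hat w}(f)$.

**Computational complexity.** The optimization problems in steps 1 and 2 have sizes depending only on $C$ and $J$. Step 3 is one cost-sensitive classification problem with $O(N)$ examples in expectation. The algorithm does not use $r$ or $\varepsilon$.

**Theorem 4.2 (Regret of edge hold-out).** *For every class $\mathcal F$ of depth $L$ and dimension at most $V$, and every $\theta\in\Theta_r(\varepsilon)$, Algorithm 1 satisfies*
$$\mathrm{Reg}_\theta(\hat f)\lesssim\sqrt{\frac{V}{N\varepsilon^{2r}}}+\sqrt{\frac1{N\varepsilon^{2r+2}}}.$$
*The constant does not depend on the attribute space or on $P_1,\dots,P_C$.*

**Corollary 4.3 (Minimax rate).** *Fix $1\le r\le C-1$. Let $\Lambda$ and $N$ be sufficiently large and $\varepsilon$ sufficiently small. In the worst case over attribute spaces, probes and classes of dimension at most $V$,*
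$$\inf_{\hat f}\sup_{\theta\in\Theta_r(\varepsilon)}\mathrm{Reg}_\theta(\hat f)\asymp\min\Big\{1,\sqrt{\frac{V+\varepsilon^{-2}}{N\varepsilon^{2r}}}\Big\}.$$

Learning from $n$ labels has rate $\sqrt{V/n}$. The graph is therefore worth $N\varepsilon^{2r}$ labels, and learning its structure costs as much as $\varepsilon^{-2}$ extra parameters. In the two-class CSBM with fixed $V$, the regret vanishes as soon as $|2h-1|\gg N^{-1/4}$. Recovering communities from the edges alone requires $d(2h-1)^2>1$ (Mossel et al., 2015).

**Very weak source models.** A severe shift may make the confusion matrix of the source model singular. The graph can then repair the probe. Let $\varphi^0=\bar\varphi$ be a source classifier that reads only a node's own attributes. On a rooted tree, let $\varphi^{t+1}$ record $\varphi^0$ at the root together with the number of children having each value of $\varphi^t$, truncated at $C$. On a graph, apply this rule to the $t$-hop neighborhood to obtain $\varphi^t$, and record only $\varphi^0$ if that neighborhood contains a cycle.

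**Proposition 4.4.** *Fix a model with positive class proportions and invertible $B$. Suppose that $\varphi^0$ satisfies Assumption 3.1(3). Then the probe $\varphi^C$ satisfies Assumption 3.1 for some $\Lambda$ and all large $N$. With this probe and a sufficiently large $\Lambda$, Algorithm 1 has regret $O(\sqrt{V/N})$, with a constant depending on the model.*

## 5 Conclusion

On sparse block models, simultaneous attribute and structure shifts can be corrected without labels whenever the classes connect differently and the source model remains weakly informative. Holding out edges achieves the minimax rate for adapting a fixed-depth GNN. The cost relative to supervised learning is set by the interpolation degree of the connectivity patterns.

## A Theoretical analysis

### A.1 Proof of Proposition 3.3

(a) Merging classes $b$ and $c$ changes no edge probability. The merged class has attribute measure $\nu_b+\nu_c$.

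(b) Take disjoint cliques of size $d+1$, each with an independent uniform sign. Let $x_i$ be the sign of its clique, flipped independently with probability $p$. In the first target, $y_i$ is the sign of the clique. In the second, $y_i=x_i$. In both, the attributes are i.i.d. given the labels, and the classifier $x_i$ has accuracy at least $1-p$ on each class.

With $\gamma=d$, the GCN takes a majority vote over the clique, and Hoeffding's inequality gives the stated error. With $\gamma=0$, it returns $x_i$. The two labelings are defined on one probability space and disagree at each node with probability $p$. The two expected errors of any predictor therefore sum to at least $p$. ∎

### A.2 Proof of Theorem 3.4

For a polynomial $F=\sum F_\alpha z^\alpha$, put $\|F\|_R=\sum|F_\alpha|R^{|\alpha|}$. This norm is submultiplicative.

**Lemma A.1.** *There is $R=R(C,\Lambda)$ such that every signed measure $\xi$ with at most $2C$ atoms, all in $[-2\Lambda,2\Lambda]^C$, satisfies*
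$$\Big|\int F\,d\xi\Big|\lesssim\|F\|_R\max_{|\alpha|<2C}\Big|\int z^\alpha d\xi\Big|\quad\text{for every polynomial }F.$$

*Proof.* Call the maximum $\mu$. For $w\in\mathbb C^C$ with all $|w_a|=1$, let $M_k(w)=\int(w\cdot z)^kd\xi$. Then $|M_k(w)|\lesssim\mu$ for $k<2C$. The sequence $M_k(w)$ obeys the linear recurrence with characteristic polynomial $\prod_z(s-w\cdot z)$, where $z$ runs over the atoms. Its coefficients are bounded, so $|M_k(w)|\lesssim R^k\mu$ for all $k$ and a suitable $R$. The coefficient of $w^\alpha$ in $M_{|\alpha|}$ is $\frac{|\alpha|!}{\alpha!}\int z^\alpha d\xi$. Cauchy's formula now gives $|\int z^\alpha d\xi|\lesssim R^{|\alpha|}\mu$. ∎

We first prove the upper bound on TV. We may assume that $\Delta$ is below a small constant, since otherwise the bound is trivial.

**Step 1: a common latent space.** By Cauchy–Schwarz, every polynomial $p$ of degree less than $2C$ satisfies
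$$\Big\|\sum_cp(m_c)Q_c-\sum_cp(m'_c)Q'_c\Big\|\lesssim\|p\|\,\Delta.\tag{2}$$
Let $W=Q^\top BQ$, and let $u_c$ be column $c$ of $Q^{-1}$. These vectors are bounded, and
$$Wu_c=m_c,\qquad u_b^\top Wu_c=B_{bc}.$$
Define $W'$ and $u'_c$ in the same way. Linear $p$ in (2) give $\|W-W'\|\lesssim\Delta$.

We claim that $u^\top W\tilde u\in[1/(2\Lambda),2\Lambda]$ for any two of the $2C$ vectors $u_c,u'_c$. This is clear for two unprimed or two primed vectors. For a mixed pair, fix $b$ and apply (2) to
$$p(z)=\prod_{e=1}^C(z-m_e)_{a(e)},$$
where $a(e)$ is a coordinate of $m'_b-m_e$ of largest absolute value. This polynomial vanishes at every $m_e$. Since $Q'$ has a bounded inverse, $|p(m'_b)|\lesssim\Delta$. Hence $\|m'_b-m_e\|\lesssim\Delta^{1/C}$ for some $e$, and
$$u_c^\top Wu'_b=u_c^\top m'_b+O(\Delta)=B_{ce}+O(\Delta^{1/C}).$$
This proves the claim.

Now replace $W'$ by $W$ in the edge probabilities of $\theta'$. Conditionally on the labels, the Kullback–Leibler divergence caused by this change is $O(N\Delta^2)$. By Pinsker's inequality, it costs $O(\sqrt N\Delta)$ in total variation.

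**Step 2: interpolation.** Let $\psi_0$ be the law of $(u_y,x)$ under $\theta$, and $\psi_1$ the law of $(u'_y,x)$ under $\theta'$. For $0<t<1$, set
$$\psi_t=(1-t)\psi_0+t\psi_1,\qquad\dot\psi=\psi_1-\psi_0.$$
We identify these with their densities with respect to counting measure times $\omega$. The attribute marginal satisfies $\psi_t(x)\ge t_*:=\min(t,1-t)$.

Under $\mathbb P_t$, draw $(U_i,x_i)$ i.i.d. from $\psi_t$ and connect $i,j$ with probability $U_i^\top WU_j/N$. Step 1 shows that this is a valid model and that it suffices to compare the laws of $G$ at $t=0$ and $t=1$.

Put
$$\delta(x)=\max_{|\alpha|<2C}\Big|\sum_u\dot\psi(u,x)(Wu)^\alpha\Big|.$$
Since $Wu'_c=m'_c+O(\Delta)$, we have $\int\delta^2d\omega\lesssim\Delta^2$.

Let $s_i$ be the conditional expectation of $(\dot\psi/\psi_t)(U_i,x_i)$ given $G$ and all $U_j$ with $j\neq i$. For every event $\mathcal E$ determined by $G$,
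$$\frac d{dt}\mathbb P_t(\mathcal E)=\sum_i\mathbb E_t\Big[\mathbf 1_{\mathcal E}\frac{\dot\psi}{\psi_t}(U_i,x_i)\Big]=\mathbb E_t\Big[\mathbf 1_{\mathcal E}\sum_is_i\Big].\tag{3}$$
By Bayes' rule,
$$s_i=\frac{\sum_u\dot\psi(u,x_i)F_i(Wu)}{\sum_u\psi_t(u,x_i)F_i(Wu)},\qquad F_i(z)=\prod_{j\ne i}(z\cdot U_j)^{A_{ij}}\Big(1-\frac{z\cdot U_j}N\Big)^{1-A_{ij}}.$$
Let $d_i$ be the degree of $i$. Then $\|F_i\|_R\le K^{1+d_i}$, and Step 1 gives $F_i(Wu)\ge K^{-1-d_i}$. Lemma A.1 therefore yields, after enlarging $K$,
$$|s_i|\le H_i:=K^{1+d_i}\,\delta(x_i)/\psi_t(x_i).$$
Given all latent vectors and attributes, the edges are independent with probabilities at most $2\Lambda/N$. Consequently,
$$\mathbb E_tH_i^2\lesssim\frac{\Delta^2}{t_*},\qquad\mathbb E_t\big[H_i^2A_{ij}\big]\lesssim\frac{\Delta^2}{Nt_*}.\tag{4}$$

**Step 3: the scores are nearly orthogonal.** Define $s_i^{(j)}$ like $s_i$, but omit factor $j$ from $F_i$. It is also bounded by $H_i$. If $A_{ij}=0$, the omission changes $F_i$ by a polynomial of norm at most $K^{1+d_i}/N$, and it changes the denominator by a factor $1+O(1/N)$. Applying Lemma A.1 again, we get in all cases
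$$|s_i-s_i^{(j)}|\lesssim H_i\,(A_{ij}+1/N).\tag{5}$$

Let $\mathcal G_i$ be generated by the latent vectors and attributes of the nodes other than $i$, together with the edges not incident to $i$. Both $s_i$ and $s_i^{(j)}$ are conditional expectations of $(\dot\psi/\psi_t)(U_i,x_i)$ given $\sigma$-fields containing $\mathcal G_i$. That variable is centered and independent of $\mathcal G_i$. Hence both have mean zero given $\mathcal G_i$. Moreover, $s_j^{(i)}$ is $\mathcal G_i$-measurable. These facts and their counterparts with $i,j$ exchanged give
$$\mathbb E_t[s_is_j]=\mathbb E_t\big[(s_i-s_i^{(j)})(s_j-s_j^{(i)})\big],\qquad i\ne j.$$
By (4), (5) and Cauchy–Schwarz, this is $O(\Delta^2/(Nt_*))$. Summing over all pairs and adding the diagonal terms gives
$$\mathbb E_t\Big(\sum_is_i\Big)^2\lesssim N\Delta^2/t_*.$$
Since $t_*^{-1/2}$ is integrable on $(0,1)$, integrating (3) proves the upper bound.

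**Step 4: a matching test.** Choose $|\alpha|<2C$ with $\int\delta_\alpha^2d\omega\gtrsim\Delta^2$. Let $n_{ia}$ count the neighbors of $i$ with probe value $a$, and put
$$Z=\frac1N\sum_i\delta_\alpha(x_i)\prod_a(n_{ia})_{\alpha_a},$$
where $(n)_k$ is the falling factorial. The means of $Z$ under the two models differ by
$$\frac{(N-1)_{|\alpha|}}{N^{|\alpha|}}\int\delta_\alpha^2\,d\omega\gtrsim\Delta^2.$$

Expand $NZ$ as a sum over ordered stars. Terms on disjoint vertex sets are independent. Two stars that share a vertex form a connected graph, which has at least $v-1$ edges if it has $v$ vertices. Each of the finitely many overlap patterns thus contributes $O(N^vN^{-(v-1)}\Delta^2)$ to $\mathrm{Var}(NZ)$. So $\mathrm{Var}(Z)\lesssim\Delta^2/N$ under both models. Thresholding $Z$ midway between its means and applying Chebyshev's inequality proves the lower bound. ∎

### A.3 Proof of Theorem 3.5

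Constants in this proof depend only on $d$ and $\Gamma$. The attribute space is finite, and $\nu_c(x)$ now denotes a point mass.

**Step 1: reduction to isolated nodes.** Let $\lambda_c=\sum_bB_{cb}\pi_b$, which is the sum of the entries of $m_c$. Put $q_\theta(c,x)=\nu_c(x)e^{-\lambda_c}$. Let $f_\theta$ predict $\arg\max_cq_\theta(c,x_i)$ at isolated nodes and class 1 elsewhere. We will take $\mathcal F=\{f_\theta\}$, with $\theta$ ranging over a family of at most $2^V$ models. Its dimension is then at most $V$.

For any predictor $\hat y$, let $\hat y_i^x$ be its output at $i$ after the edges at $i$ are deleted and $x_i$ is set to $x$. Given everything about the other nodes, the probability that $i$ is isolated with label $c$ and attribute $x$ is
$$\nu_c(x)\prod_{j\ne i}(1-B_{cy_j}/N).$$
The product is within $O(N^{-1/2})$ of $e^{-\lambda_c}$ in $L^1$. The contribution of isolated nodes to the expected excess error of $\hat y$ over $f_\theta$ is therefore
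$$\frac1N\sum_i\sum_x\mathbb E_\theta\Big[\max_cq_\theta(c,x)-q_\theta(\hat y_i^x,x)\Big]+O(N^{-1/2}).\tag{6}$$

All members of $\mathcal F$ agree on non-isolated nodes, so (6) bounds the regret from below. It also bounds the excess over the Bayes predictor, which does at least as well as using $f_\theta$ on isolated nodes and $\hat y$ elsewhere. Each main term below is $\gtrsim\min\{1,\varepsilon^{-1}N^{-1/2}\}$. It absorbs the remainder in (6) when $\varepsilon\le\varepsilon_0$ and $N\ge N_0$.

**Step 2: a base model.** Let $v\in\mathbb R^C$ be nonzero with $\sum_cv_c=0$, and choose classes $c_+,c_-$ with $v_{c_+}>0>v_{c_-}$. Take $\pi$ uniform and $B=d\mathbf 1\mathbf 1^\top+\varepsilon\Gamma$. The attribute space is a disjoint union $[C]\cup\Xi$. The probe is the identity on $[C]$ and equals 1 on $\Xi$.

Set $\beta_c=e^{\lambda_c-d}/5$ for $c\in\{c_+,c_-\}$, and $\beta_c=e^{\lambda_c-d}/10$ otherwise. Let $P_c$ spread mass $\beta_c$ uniformly on $\Xi$, give mass $1/(20C)$ to each element of $[C]\setminus\{c\}$, and give the rest to $c$.

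For small $\varepsilon$, we have $\Phi_{cc}\ge2/3$. By diagonal dominance, Assumption 3.1 holds with a fixed $\Lambda_0$ for this model and its small perturbations. On $\Xi$, the classes $c_+$ and $c_-$ tie in $q$, and every other class has half their value.

**Step 3: the term $V$.** By minimality of $r$, there is a nonzero $v$ with $\sum_cv_cp(\Gamma_c)=0$ for every polynomial $p$ of degree less than $r$. Use this $v$ in Step 2, with $\Xi=\{\xi_l,\xi'_l:l\le V\}$. For $\sigma\in\{\pm1\}^V$ and small $t>0$, define $\theta_\sigma$ by
$$P_c(\xi_l)=\frac{\beta_c+t\sigma_lv_c}{2V},\qquad P_c(\xi'_l)=\frac{\beta_c-t\sigma_lv_c}{2V}.$$
These models lie in $\Theta_r(\varepsilon)$ and share $\pi$, $B$, $Q$ and the profiles.

Since $m_c=d\mathbf 1^\top Q+\varepsilon\Gamma_cQ$, the choice of $v$ gives $\sum_cv_cm_c^\alpha=O(\varepsilon^r)$ for $|\alpha|<2C$. If $\sigma$ and $\sigma'$ differ in one coordinate, then $\delta_\alpha=O(t\varepsilon^r)$ on two points of $\omega$-mass $O(1/V)$, and $\delta_\alpha=0$ elsewhere. Theorem 3.4 gives
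$$\mathrm{TV}(\mathbb P_{\theta_\sigma},\mathbb P_{\theta_{\sigma'}})\lesssim t\sqrt{N\varepsilon^{2r}/V}.$$
Take $t$ to be a small multiple of $\min\{1,\sqrt{V/(N\varepsilon^{2r})}\}$, so that this distance is at most $1/2$.

At $\xi_l$, the maximizer of $q$ is $c_+$ or $c_-$ according to $\sigma_l$, with a gap $\gtrsim t/V$ to every other class. Averaged over $\sigma$, the prediction $\hat y_i^{\xi_l}$ misses it with probability at least $1/4$. Summing over $l$ in (6) proves (1).

**Step 4: the term $\varepsilon^{-2}$.** Number the collinear rows so that
$$B_c=B_1+s_c(B_2-B_1),\qquad c\le r+1,$$
with distinct $s_c$ and $s_1=0$. The $s_c$ depend only on $\Gamma$. Let $\ell_1,\dots,\ell_{r+1}$ be the Lagrange basis polynomials for these points. Put $v_c=-\ell'_c(0)$ for $c\le r+1$, and $v_c=0$ otherwise. Then $\sum_cv_c=0$ and $\sum_{c\le r+1}v_cs_c=-1$. Use this $v$ in Step 2, with $\Xi=\{\xi\}$.

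We slide class 1 along the line. Let $M$ be the identity matrix with its first row replaced by $e_1+t(e_2-e_1)$. Define $\theta_t$ by
$$B^t=MBM^\top,\qquad\nu_1^t=\frac{\nu_1}{\ell_1(t)},\qquad\nu_c^t=\nu_c-\frac{\ell_c(t)}{\ell_1(t)}\nu_1\quad(2\le c\le r+1),$$
leaving the other $\nu_c$ unchanged. These measures are positive for small $|t|$. Write $s_1^t=t$ and $s_c^t=s_c$ for $c\ge2$. For any function $F$ on $\mathbb R$,
$$\sum_{c\le r+1}\big[\nu_c^tF(s_c^t)-\nu_cF(s_c)\big]=\frac{\nu_1}{\ell_1(t)}\Big[F(t)-\sum_{c\le r+1}\ell_c(t)F(s_c)\Big].\tag{7}$$

The right side vanishes for affine $F$. Hence the attribute marginal is preserved, and
$$\sum_c\nu_c^t(x)(MB)_c=\sum_c\nu_c(x)B_c\quad\text{for all }x.\tag{8}$$
Also $B^t=d\mathbf 1\mathbf 1^\top+\varepsilon M\Gamma M^\top$. Interpolation by polynomials of degree $r$ is a full-rank condition, so it survives small perturbations of $\Gamma$ with bounded coefficients. Thus $\theta_t\in\Theta_r(\varepsilon)$ for small $|t|$.

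Summing (8) over probe values and transposing gives $BM^\top Q^t=BQ$. Therefore $B^tQ^t=MBQ$. The first profile moves to $m_1+t(m_2-m_1)$, and the others stay fixed.

Apply (7) to $F(s)=(m_1+s(m_2-m_1))^\alpha$. Since $m_2-m_1=O(\varepsilon)$, we have $F^{(r+1)}=O(\varepsilon^{r+1})$ on bounded sets. The Lagrange remainder formula bounds the bracket by
$$O(\varepsilon^{r+1})\prod_c|t-s_c|=O(|t|\varepsilon^{r+1}).$$
So $\Delta(\theta_t,\theta_0)\lesssim|t|\varepsilon^{r+1}$. Take $t$ to be a small multiple of $\min\{1,(N\varepsilon^{2r+2})^{-1/2}\}$. By Theorem 3.4, $\mathrm{TV}(\mathbb P_{\theta_t},\mathbb P_{\theta_{-t}})\le1/2$.

On the other hand,
$$q_{\theta_t}(c,\xi)=q_{\theta_0}(c,\xi)\Big(1+tv_c\frac{\nu_1(\xi)}{\nu_c(\xi)}+O(t^2+\varepsilon|t|)\Big).$$
The maximizer at $\xi$ is thus $c_+$ under $\theta_t$ and $c_-$ under $\theta_{-t}$, each with a gap $\gtrsim t$. So (6) is $\gtrsim t$ under one of the two models. Using whichever of Steps 3 and 4 gives the larger bound proves the theorem.

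Finally, applying (8) twice shows that $\sum_{b,c}\nu^t_b(x)B^t_{bc}\nu^t_c(x')$ does not depend on $t$. This is the claim about pairwise statistics made after the theorem. ∎

## B Regret analysis

### B.1 Proof of Lemma 4.1

We use the standard VC inequality, which follows from symmetrization and the entropy bound for VC classes (van der Vaart and Wellner, 1996). For independent $Z_1,\dots,Z_n$, not necessarily identically distributed, and a class of indicators of VC dimension at most $V$,
$$\mathbb E\sup_\chi\Big|\sum_l\big(\chi(Z_l)-\mathbb E\chi(Z_l)\big)\Big|\lesssim\sqrt{Vn}.\tag{9}$$
Multiplying every $\chi$ by one fixed indicator does not increase the VC dimension.

**Step 1: fluctuations.** Generate $G$ from an Erdős–Rényi graph $H$ with edge probability $\Lambda/N$. Give each node an independent mark $(y_i,x_i)$ and each edge an independent uniform mark. Keep edge $ij$ when its mark is at most $B_{y_iy_j}/\Lambda$.

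Let $(H',G')$ be an independent copy, and put $H^*=H\cup H'$. Write $S,S'$ for the statistic $S(z^\alpha,\chi)$ on $G,G'$. The two graphs have the same conditional law given $H^*$, so
$$\mathbb E\sup_\chi|S-\mathbb ES|\le\mathbb E\sup_\chi|S-S'|\le2\,\mathbb E\sup_\chi\big|S-\mathbb E[S\mid H^*]\big|.$$

Condition on $H^*$, and include membership in $H$ in each edge's mark. All marks are then independent. The quantity $NS$ is a sum indexed by tuples $(i,j_1,\dots,j_k)$, where the $j_l$ are distinct $H^*$-neighbors of $i$. Each term is a fixed indicator times $\chi$ evaluated on a rooted neighborhood. It depends only on marks within $H^*$-distance $L+1$ of $i$.

Color the tuples greedily so that tuples of equal color have centers more than $2L+2$ apart. Terms of equal color are independent. If $b_i$ is the size of the ball of radius $2L+3$ around $i$, then at most $b_i^C$ tuples are centered at $i$, and their colors are at most $b_i^{C+1}$.

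All moments of $b_i$ are bounded uniformly in $N$, by comparison with a branching process with $\mathrm{Binomial}(N,2\Lambda/N)$ offspring. The number $N_\kappa$ of tuples with color $\kappa$ thus satisfies
$$\mathbb EN_\kappa\le N\,\mathbb E\big[b_1^C\mathbf 1\{b_1^{C+1}\ge\kappa\}\big]\lesssim N\kappa^{-4}.$$
Applying (9) to each color and using Jensen's inequality gives
$$\mathbb E\sup_\chi|S-\mathbb ES|\lesssim\frac1N\sum_{\kappa\ge1}\sqrt{V\,\mathbb EN_\kappa}\lesssim\sqrt{V/N}.$$
The same argument with $k=0$ and the fixed indicator $\mathbf 1\{y_i=c\}$ gives
$$\mathbb E\sup_\chi\Big|\frac1N\sum_i\mathbf 1\{y_i=c\}\chi_i(G)-\mathbb P(y_1=c,\chi_1(G)=1)\Big|\lesssim\sqrt{V/N}.\tag{10}$$

**Step 2: the mean.** Given the labels, adding the absent edge $ij$ multiplies the probability of a graph by $B_{y_iy_j}/(N-B_{y_iy_j})$. Changing variables from $G$ to $G^-$ gives the exact identity
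$$\mathbb ES=\mathbb E\Big[\chi_1(G)\sum_{(j_1,\dots,j_k)}\ \prod_l\frac{B_{y_1y_{j_l}}}{N-B_{y_1y_{j_l}}}\mathbf 1\{\varphi_{j_l}(G)=a_l\}\Big].$$
The sum now runs over distinct nodes that are neither equal nor adjacent to node 1. Removing these restrictions and replacing the denominators by $N$ changes the expectation by $O(1/N)$, uniformly in $\chi$.

The sum then factors as $\prod_l\tilde m_{y_1a_l}$, where
$$\tilde m_{ca}=\frac1N\sum_jB_{cy_j}\mathbf 1\{\varphi_j(G)=a\}\in[0,\Lambda].$$
By (10), $\mathbb E|\tilde m_{ca}-m_{ca}|\lesssim N^{-1/2}$. Hence $\mathbb ES=\mathbb E[\chi_1(G)\,m_{y_1}^\alpha]+O(N^{-1/2})$, uniformly in $\chi$. ∎

### B.2 Proof of Theorem 4.2

Write $T=T_{Q,m}$ and $T'=T_{\hat Q,\hat m}$. Define
$$\eta=\max_{|\alpha|\le C}\|\widehat T(z^\alpha)-T(z^\alpha)\|,\qquad\zeta=\eta/\varepsilon^{r+1}.$$
Lemma 4.1 gives $\mathbb E\eta\lesssim N^{-1/2}$. The true pair $(Q,m)$ is feasible in step 1 of the algorithm, so
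$$\|T'(p)-T(p)\|\le2\eta\|p\|\quad\text{whenever }\deg p\le C.\tag{11}$$

**Lemma B.1.** *There is a constant $\zeta_0>0$ such that, if $\zeta\le\zeta_0$, then for all $b,c$,*
$$\|\hat w_c\|\lesssim\varepsilon^{-r},\qquad\hat w_c(m_b)=\mathbf 1\{b=c\}+O(\zeta).$$

*Proof.* Let $Q^+$ be a bounded right inverse of $Q$. With $p_c$ from Definition 3.2, set
$$w_c(z)=p_c\big((z-m_c)Q^+/\varepsilon\big).$$
Then $w_c(m_b)=\mathbf 1\{b=c\}$ and $\|w_c\|\lesssim\varepsilon^{-r}$. Also,
$$w_c(z)=1+O(\|z-m_c\|/\varepsilon)\quad\text{when }\|z-m_c\|\le\varepsilon.\tag{12}$$
In particular, $\|m_b-m_c\|\gtrsim\varepsilon$ for $b\ne c$.

*Locating the profiles.* For each coordinate $a$, the polynomial $w_c(z)(z-m_c)_a$ has degree at most $r+1\le C$, has norm $O(\varepsilon^{-r})$, and vanishes at every true profile. By (11) and the singular value bound on $\hat Q$,
$$|w_c(\hat m_b)|\,\|\hat m_b-m_c\|\lesssim\varepsilon\zeta\quad\text{for all }b,c.\tag{13}$$
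Equation (11) also gives $T'(w_c)=Q_c+O(\zeta)$. The entries of $Q_c$ sum to at least $1/\Lambda$, so some index $\sigma(c)$ has $|w_c(\hat m_{\sigma(c)})|\gtrsim1$. By (13),
$$\|\hat m_{\sigma(c)}-m_c\|\lesssim\varepsilon\zeta.$$
For small $\zeta_0$, the separation of the true profiles makes $\sigma$ a permutation. Using (12) for $b=c$ and (13) for $b\ne c$, we obtain
$$w_c(\hat m_{\sigma(b)})=\mathbf 1\{b=c\}+O(\zeta).\tag{14}$$
Substituting this into $T'(w_c)=Q_c+O(\zeta)$ gives $\hat Q_{\sigma(c)}=Q_c+O(\zeta)$.

*Naming the classes.* Both $Q$ and $\hat Q$ satisfy Assumption 3.1(3). If $\sigma\ne\mathrm{id}$, the condition for $Q$ implies that $\sigma^{-1}$ beats the identity for $\hat Q$ by $1/\Lambda-O(\zeta)$. This is impossible for small $\zeta_0$, so $\sigma=\mathrm{id}$.

*Bounding the weights.* By (14), the matrix $(w_c(\hat m_b))$ is $I+O(\zeta)$. A bounded linear combination of $w_1,\dots,w_C$ is therefore feasible in step 2, which gives $\|\hat w_c\|\lesssim\varepsilon^{-r}$. Applying (11) once more,
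$$\sum_b\hat w_c(m_b)Q_b=T'(\hat w_c)+O(\zeta)=\hat Q_c+O(\zeta)=Q_c+O(\zeta).$$
Multiplying by $Q^+$ finishes the proof. ∎

Let $Z$ be the sum of the suprema in Lemma 4.1 and (10), taken over all $|\alpha|\le C$, all labels, and the $C$ classes $\{\mathbf 1\{f=c\}:f\in\mathcal F\}$. Then $\mathbb EZ\lesssim\sqrt{V/N}$. If $\zeta\le\zeta_0$, Lemma B.1 gives, uniformly in $f$,
$$\begin{aligned}1-\mathcal L_{\hat w}(f)&=\sum_{b,c}\hat w_c(m_b)\,\mathbb P(y_1=b,\ f_1(G)=c)+O(\varepsilon^{-r}Z)\\&=1-\mathrm{err}(f)+O(\zeta+\varepsilon^{-r}Z).\end{aligned}$$
Since $\hat f$ minimizes $\mathcal L_{\hat w}$,
$$\mathrm{err}(\hat f)-\min_f\mathrm{err}(f)\lesssim\zeta+\varepsilon^{-r}Z.$$
This also holds when $\zeta>\zeta_0$, because the left side is at most 1. Taking expectations proves the theorem. ∎

### B.3 Proof of Corollary 4.3

Theorem 4.2 gives the upper bound. For the lower bound, consider the $C$ points
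$$0,\ e_1,\ 2e_1,\ \dots,\ re_1,\ e_2,\ \dots,\ e_{C-r}\ \in\mathbb R^{C-r}.$$
The first $r+1$ are collinear, so interpolation requires degree $r$. Degree $r$ suffices, using polynomials in the first coordinate plus linear functions of the others.

Let $\Gamma$ be the Gram matrix of these points. They span $\mathbb R^{C-r}$, so the rows of $\Gamma$ are their images under an injective linear map. Thus $r(\Gamma)=r$, and $r+1$ rows are collinear. Apply Theorem 3.5. ∎

### B.4 Proof of Proposition 4.4

The neighborhood of a node converges in law to a multitype Poisson branching tree with mean matrix $M=B\,\mathrm{diag}(\pi)$, which is invertible. Let $\Phi_t$ be the confusion matrix of $\varphi^t$ on this tree. Let $\mathcal U_t\subseteq\mathbb R^C$ be its column space, viewed as a space of functions of the class. It contains the constants.

Given that the root has class $c$, its child counts are independent Poisson variables with mean vector $\mu_c=(M\Phi_t)_c$. They are independent of the root's attribute. The functions
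$$\mu\mapsto e^{-\sum_a\mu_a}\mu^\alpha,\qquad0\le\alpha_a<C,$$
span all functions on any set of at most $C$ distinct vectors. The probabilities of the truncated counts therefore span exactly the functions of $c$ that factor through $\mu_c$. These form the unital algebra $\mathcal A_t$ generated by $M\mathcal U_t$. Hence
$$\mathcal U_{t+1}=\mathrm{span}\{ug:u\in\mathcal U_0,\ g\in\mathcal A_t\}.$$

By induction, the spaces $\mathcal U_t$ increase. They stabilize by step $C$, at a space $\mathcal U$ with associated algebra $\mathcal A$. We have $\mathcal U\supseteq\mathcal A\supseteq M\mathcal U$. Since $M$ is invertible, comparing dimensions shows that $\mathcal U=\mathcal A$.

By Assumption 3.1(3), no two rows of $\Phi_0$ coincide, since exchanging two equal rows would preserve the score. So $\mathcal U$ is a unital algebra that separates the points of $[C]$, and therefore $\mathcal U=\mathbb R^C$. Thus $\Phi_C$ has rank $C$. The finite-$N$ confusion matrices converge to it, which gives Assumption 3.1(2) for large $N$.

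Finally, the rows of the invertible matrix $B$ are affinely independent. So $B$ is $(1,1)$-separated for sufficiently large $\Lambda$, and Theorem 4.2 applies. ∎

## C More discussion

### C.1 Limitations

**Assumptions on the target.** We assume a block model with a known number of classes and bounded expected degree. Proposition 3.3(b) shows that some structural restriction is needed, but not that this one is the weakest possible. Our constants grow quickly with the depth and the number of classes, especially for the probe in Proposition 4.4.

**Sharpness.** The term involving $V$ is sharp for every connectivity pattern $\Gamma$. The term involving $\varepsilon^{-2}$ is sharp over each class $\Theta_r(\varepsilon)$, and around every pattern with $r+1$ collinear rows. For other individual patterns, we have not determined the rate when $V\ll\varepsilon^{-2}$.

**Computation.** Step 3 of Algorithm 1 is an exact empirical risk minimization, which can be hard for neural networks, as it is with labels. The paper is theoretical, and we have not evaluated the loss empirically.
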